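# A Short Proof of the Hierarchy of Convex Bounds on the Softmax Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for transformers replace the softmax function by a convex lower bound and a concave upper bound. Wei et al. (2023) ranked three families of such bounds: linear, exponential-reciprocal, and log-sum-exp. We give a shorter proof of their full hierarchy. Once the softmax output is written as a weighted geometric mean of its extreme values, the validity and the greater tightness of the log-sum-exp upper bound become the same inequality between arithmetic and geometric means, with the arguments exchanged. That inequality also handles the lower bounds, so the convexity of log-sum-exp is never needed. As a by-product, we show that the gaps of the two nonlinear upper bounds have ratio tending to 2 as the input region shrinks, a factor previously observed in experiments.

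## 1 INTRODUCTION

The softmax function turns scores into probabilities, both in classifiers and in attention layers. It is neither convex nor concave, so a verifier based on convex optimization has to enclose it between a convex function $L$ and a concave function $U$. The closer these are to the softmax, the stronger the resulting certificates.

Wei et al. (2023) introduced exponential-reciprocal (ER) and log-sum-exp (LSE) bounds and compared them with earlier linear (lin) bounds. Their main result, which combines their Theorems 1 and 2, is the following hierarchy for an output $p_1$ of the softmax with $K$ inputs:

$$
L^{\rm lin}\le L^{\rm ER}\underbrace{\le}_{K=2}L^{\rm LSE}\le p_1\le U^{\rm LSE}\le U^{\rm ER}\le U^{\rm lin}. \tag{1}
$$

For $K=2$, the LSE lower bound in (1) is the special bound $L^{{\rm LSE}_2}$ recalled in Section 4.

This paper gives a simpler proof of (1) under the same hypotheses. Let $a\ge b$ be the constant upper and lower bounds on $p_1$, and choose $\theta\in[0,1]$ with $p_1=a^{1-\theta}b^\theta$. The central part of (1) then reads

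$$
\underbrace{a^{1-\theta}b^{\theta}}_{p_1}\;\le\;\underbrace{(1-\theta)a+\theta b}_{U^{\rm LSE}}\;\le\;\underbrace{a+b-b^{1-\theta}a^{\theta}}_{U^{\rm ER}}. \tag{2}
$$

The first step is the arithmetic-geometric mean (AM–GM) inequality for $(a,b)$. The second is AM–GM for $(b,a)$.

Section 2 records the two-sided form of AM–GM behind (2). Sections 3 and 4 define the bounds and state the two theorems that make up (1). Section 5 reads off from (2) an exact relation between the gaps of the upper bounds, which is not needed for (1).

### 1.1 Related Work

The linear bounds go back to Shi et al. (2020) and Bonaert et al. (2021). The nonlinear bounds and the statements of Theorems 1 and 2 are due to Wei et al. (2023).

The longest part of their proof is the inequality $U^{\rm LSE}\le U^{\rm ER}$. They rearrange the two bounds into convex combinations of $a$ and $b$ with different weights, and then compare the weights using the concavity of the logarithm. The validity of $U^{\rm ER}$, $U^{\rm LSE}$ and $L^{{\rm LSE}_2}$ comes from three further chord bounds, on the reciprocal, the exponential and log-sum-exp. We replace all of these steps by inequality (3) below, used with two values of its parameter. Their arguments for the two outermost links of (1) and for $L^{\rm ER}\le L^{{\rm LSE}_2}$ were already short, and we keep them in condensed form, along with the chord bound (4).

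Both nonlinear upper bounds fit the framework of Khajavirad et al. (2014), who relax a function by transforming it into a concave one and who compare different transformations. This viewpoint also gives a short comparison: as a function of $1/p_1$, the bound $U^{\rm LSE}$ is convex and $U^{\rm ER}$ is its chord. Validity then needs a separate argument in another variable, whereas (2) gives both at once. Applying AM–GM to numbers and to their complements is a classical device. It appears in the standard proof of Hölder's inequality (Hardy et al., 1952, Ch. II), and means of complements are the subject of Ky Fan's inequality (see Alzer, 1993). Our contribution is to identify the softmax bounds with the terms that this device produces.

More recent work bounds the inner products in attention (Huang et al., 2026), optimizes linear functions of the softmax exactly over a box (Rezazadeh and Gholami Davoodi, 2026), and analyzes conic relaxations through the gap between the exponential and its chord (Ataei, 2026). We know of no later proof of (1).

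## 2 PRELIMINARIES

Let $K\ge2$, and let $x\in\mathbb R^K$ lie in a box $[l,u]$. Write

$$
{\rm SE}(y)=\sum_{j=1}^K e^{y_j},\qquad {\rm LSE}(y)=\log {\rm SE}(y),\qquad \tilde x_j=x_j-x_1 .
$$

By symmetry it is enough to treat the first softmax output, $p_1=e^{x_1}/{\rm SE}(x)=1/{\rm SE}(\tilde x)$. Let $\tilde l\le\tilde x\le\tilde u$ be any finite bounds on the differences, with $\tilde l_1=\tilde u_1=0$, and put

$$
a=\frac1{{\rm SE}(\tilde l)},\qquad b=\frac1{{\rm SE}(\tilde u)} .
$$

Since SE is increasing in each input, $0<b\le p_1\le a<1$. Wei et al. (2023) denote $a$ and $b$ by $\overline p_1$ and $\underline p_1$.

### 2.1 Basic Inequalities for Means

For $\alpha,\beta>0$ and $\theta\in[0,1]$, let

$$
A_\theta(\alpha,\beta)=(1-\theta)\alpha+\theta\beta,\qquad G_\theta(\alpha,\beta)=\alpha^{1-\theta}\beta^\theta .
$$

The AM–GM inequality states that $G_\theta(\alpha,\beta)\le A_\theta(\alpha,\beta)$ (Hardy et al., 1952, Ch. II). Because $A_\theta(c-\alpha,c-\beta)=c-A_\theta(\alpha,\beta)$, it bounds the arithmetic mean from both sides:

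$$
G_\theta(\alpha,\beta)\;\le\;A_\theta(\alpha,\beta)\;\le\;c-G_\theta(c-\alpha,c-\beta),\qquad 0<\alpha,\beta<c. \tag{3}
$$

It also gives the usual chord bound on SE. For $y$ in a box $[v,w]$, write $y_j=(1-\lambda_j)v_j+\lambda_jw_j$ with $\lambda_j\in[0,1]$. Then

$$
{\rm SE}(y)=\sum_{j=1}^K G_{\lambda_j}(e^{v_j},e^{w_j})\;\le\;\sum_{j=1}^K A_{\lambda_j}(e^{v_j},e^{w_j})=:\overline{\rm SE}(y;v,w). \tag{4}
$$

If $v_j=w_j$, the choice of $\lambda_j$ is immaterial. We abbreviate $C=\overline{\rm SE}(\tilde x;\tilde l,\tilde u)$.

## 3 LINEAR AND EXPONENTIAL-RECIPROCAL BOUNDS

### 3.1 Linear Bounds

Fix $\tau>0$ and tangent points $t_j\le\tilde l_j+1$ for $j=2,\dots,K$. Let

$$
T(y)=1+\sum_{j=2}^K e^{t_j}(y_j-t_j+1).
$$

The linear bounds are

$$
L^{\rm lin}=\frac1\tau\Big(2-\frac C\tau\Big),\qquad U^{\rm lin}=b+\frac{1-b\,T(\tilde x)}{T(\tilde l)} . \tag{5}
$$

Wei et al. (2023) use the particular values

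$$
t_j=\min\Big\{\log\frac{e^{\tilde u_j}-e^{\tilde l_j}}{\tilde u_j-\tilde l_j},\ \tilde l_j+1\Big\},\qquad \tau=\max\Big\{\sqrt{T(\tilde l)/b},\ \frac1{2b}\Big\},
$$

but only the two conditions above matter here.

### 3.2 Nonlinear Bounds

The exponential-reciprocal bounds are

$$
L^{\rm ER}=\frac1C,\qquad U^{\rm ER}=a+b-ab\,{\rm SE}(\tilde x)=a+b-\frac{ab}{p_1}. \tag{6}
$$

**Theorem 1** (Wei et al., 2023). *For every $K\ge2$ and every $\tilde x\in[\tilde l,\tilde u]$,*

$$
L^{\rm lin}\le L^{\rm ER}\le p_1\le U^{\rm ER}\le U^{\rm lin}.
$$

The proofs are collected in Appendix A.

## 4 LOG-SUM-EXP BOUNDS

**Upper Bound** For every $K$, the upper bound is

$$
U^{\rm LSE}=\frac{b\log a-a\log b-(a-b)\,{\rm LSE}(\tilde x)}{\log a-\log b}=\frac{a\log(p_1/b)+b\log(a/p_1)}{\log(a/b)}, \tag{7}
$$

where the second form uses ${\rm LSE}(\tilde x)=-\log p_1$. If $a=b$, we set $U^{\rm LSE}=a$.

**Lower Bounds** For $K=2$, write $\tilde x_2=(1-\lambda)\tilde l_2+\lambda\tilde u_2$ with $\lambda\in[0,1]$. The lower bound is

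$$
L^{{\rm LSE}_2}=a^{1-\lambda}b^{\lambda}. \tag{8}
$$

For general $K$, let $j^*$ maximize $l_j+u_j$, put $\dot x_j=x_j-x_{j^*}$, and take any finite bounds $\dot l\le\dot x\le\dot u$. There are two lower bounds:

$$
L^{\rm LSE}=\frac{e^{x_1}}{\overline{\rm SE}(x;l,u)},\qquad L^{{\rm LSE}*}=\frac{e^{\dot x_1}}{\overline{\rm SE}(\dot x;\dot l,\dot u)}. \tag{9}
$$

Both are at most $p_1$ by (4), since $p_1=e^{x_1}/{\rm SE}(x)=e^{\dot x_1}/{\rm SE}(\dot x)$. The next theorem supplies the remaining links of (1).

**Theorem 2** (Wei et al., 2023). *Let $\tilde x\in[\tilde l,\tilde u]$. For every $K\ge2$,*

$$
p_1\le U^{\rm LSE}\le U^{\rm ER},
$$

*and for $K=2$,*

$$
L^{\rm ER}\le L^{{\rm LSE}_2}\le p_1 .
$$

The proof applies (3) to the pair $(a,b)$, with $c=a+b$ for the upper bounds and $c=1$ for the lower bound.

## 5 APPLICATION TO THE GAPS OF THE UPPER BOUNDS

In experiments on synthetic data, Wei et al. (2023) found that the mean gap $U^{\rm ER}-p_1$ is about twice the mean gap $U^{\rm LSE}-p_1$, with little dependence on $K$. The symmetry of (2) shows where such a factor comes from. Define

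$$
D(s)=A_s(a,b)-G_s(a,b),\qquad \delta=\max_j(\tilde u_j-\tilde l_j).
$$

**Theorem 3.** *Suppose that $b<p_1<a$, and define $\theta\in(0,1)$ by $p_1=G_\theta(a,b)$. Then*

$$
U^{\rm LSE}-p_1=D(\theta),\qquad U^{\rm ER}-p_1=D(\theta)+D(1-\theta), \tag{10}
$$

*and*

$$
1+e^{-\delta}\;\le\;\frac{U^{\rm ER}-p_1}{U^{\rm LSE}-p_1}\;\le\;1+e^{\delta}.
$$

The ratio therefore tends to 2 as $\delta\to0$, uniformly in $K$ and in the position of the box. For a box of any size, (10) shows that the ratio of mean gaps is exactly 2 whenever $\theta$ and $1-\theta$ have the same distribution. Uniform sampling of $x$ need not have this symmetry, so the experimental ratio need not equal 2.

## 6 CONCLUSION

We have reproved the hierarchy (1) from the two-term AM–GM inequality and the tangent bound $e^z\ge1+z$. A single change of variable makes the validity and the tightness of the LSE upper bound mirror images of each other, and it relates the two gaps exactly. We have not addressed the question, raised by Wei et al. (2023), of an LSE lower bound that provably improves on $L^{\rm ER}$ for $K>2$.

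## A PROOFS

### A.1 Proof of Theorem 1

We have $L^{\rm ER}-L^{\rm lin}=(C-\tau)^2/(\tau^2C)\ge0$, and $L^{\rm ER}\le p_1$ by (4). The inequality $p_1\le U^{\rm ER}$ is contained in Theorem 2, whose proof does not use Theorem 1.

For the last link, $e^z\ge1+z$ gives $T(\tilde x)\le{\rm SE}(\tilde x)$ and $T(\tilde l)\le{\rm SE}(\tilde l)$, while $t_j\le\tilde l_j+1$ gives $T(\tilde l)\ge1$. Since $1-b\,{\rm SE}(\tilde x)=1-b/p_1\ge0$,

$$
U^{\rm ER}=b+\frac{1-b\,{\rm SE}(\tilde x)}{{\rm SE}(\tilde l)}\le b+\frac{1-b\,T(\tilde x)}{T(\tilde l)}=U^{\rm lin}.\qquad\square
$$

### A.2 Proof of Theorem 2

**Upper Bounds** If $a=b$, all three quantities equal $a$. Otherwise let $\theta=\log(a/p_1)/\log(a/b)\in[0,1]$. By this choice, (7) and (6),

$$
p_1=G_\theta(a,b),\qquad U^{\rm LSE}=A_\theta(a,b),\qquad U^{\rm ER}=a+b-G_\theta(b,a). \tag{11}
$$

These are the three terms of (3) with $c=a+b$.

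**Lower Bounds** Let $K=2$ and $L=L^{{\rm LSE}_2}=G_\lambda(a,b)$. Since $1-a=ae^{\tilde l_2}$ and $1-b=be^{\tilde u_2}$, inequality (3) with $c=1$ gives

$$
L\le1-G_\lambda\big(ae^{\tilde l_2},\,be^{\tilde u_2}\big)=1-Le^{\tilde x_2}.
$$

Hence $L\le1/(1+e^{\tilde x_2})=p_1$. Finally, by AM–GM,

$$
1/L=G_\lambda(1/a,1/b)\le A_\lambda(1/a,1/b)=C=1/L^{\rm ER}.\qquad\square
$$

### A.3 Proof of Theorem 3

By (11), $U^{\rm LSE}-p_1=D(\theta)$ and $U^{\rm ER}-U^{\rm LSE}=A_\theta(b,a)-G_\theta(b,a)=D(1-\theta)$. This proves (10).

The function $D$ is the error in interpolating $f(s)=G_s(a,b)$ linearly between $s=0$ and $s=1$. By the Lagrange remainder formula, for each $s\in(0,1)$ there is a $\xi\in(0,1)$ with

$$
D(s)=\tfrac12s(1-s)f''(\xi)=\tfrac12s(1-s)\log^2(a/b)\,f(\xi).
$$

The factor $s(1-s)$ takes the same value at $\theta$ and $1-\theta$, and $b\le f\le a$. Therefore $b/a\le D(1-\theta)/D(\theta)\le a/b$. Since $a/b={\rm SE}(\tilde u)/{\rm SE}(\tilde l)\le e^\delta$, the stated bounds follow from (10). $\square$
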